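\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}

\title{How Many Communities Does It Take to Reconstruct a Graph?\\ BigClam and PieClam in the Ordinary Cut Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BigClam and PieClam decode an edge with probability $1-e^{-\lambda}$, where the intensity $\lambda\ge0$ is bilinear in the community affiliations of its endpoints. Zilberg and Levie proved that PieClam is universal in a distance that compares intensities. That distance does not force the decoded graph to resemble the input. We ask how many communities are needed for the decoded \emph{probabilities} to approximate every graph, self-loops excluded, to error $\epsilon$ in the ordinary cut distance. We show that $\exp(O(1/\epsilon))$ suffice, already for BigClam: every graph is $\epsilon$-close to a union of that many cliques. Our main theorem is that $\exp\big(\Omega(1/(\epsilon\log(1/\epsilon)))\big)$ are necessary, even for PieClam in its pairwise cone. A different cone of non-negativity needs only $\exp(O(\epsilon^{-1/3}\log^2(1/\epsilon)))$ communities, but every cone needs $\exp(\Omega(\epsilon^{-1/5}))$. The lower bounds allow affiliations of arbitrary magnitude. They use a recent theorem of OpenAI on tensor networks in the plane, which we cite in the form stated by Wunderlich.
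\end{abstract}

\section{Introduction}

A graph autoencoder maps nodes to a code space and predicts edges from pairs of codes. In community affiliation models the coordinates of a code are memberships in overlapping communities. BigClam \cite{YL} joins two nodes with probability $1-e^{-\lambda}$, where $\lambda$ is the inner product of their non-negative codes. This formula makes the log likelihood of a non-edge bilinear, so a training step takes time linear in the size of the graph. Zilberg and Levie \cite{ZL} keep the formula in their models IeClam and PieClam, and add \emph{exclusive} communities, which contribute to $\lambda$ with a negative sign. The codes must then lie in a cone on which $\lambda\ge0$.

The theoretical question of \cite{ZL} is whether one number of communities, depending only on the error, serves all graphs. Their answer is yes. The number is polynomial if negative probabilities are tolerated. In their pairwise cone they obtain an exponential number, which they regard as pessimistic. This leaves open whether valid probabilities really have an exponential price. It also leaves open how well the graph itself can be reconstructed. Their error measure, the log cut distance, compares intensities, and it can be small when the input has density $1/2$ and the decoded graph is almost complete (Section \ref{sec:metric}).

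\paragraph{Our Contribution.} We measure the error between the decoded probabilities and the adjacency matrix, in the ordinary cut distance. Let $C$ be the number of communities needed to reach error $\epsilon$ on every graph. We prove the following bounds as $\epsilon\to0$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Code space & Lower bound on $\log C$ & Upper bound on $\log C$\\
\hline
BigClam & $\Omega(\epsilon^{-1}/\log(1/\epsilon))$ & $O(\epsilon^{-1})$\\
PieClam, pairwise cone & $\Omega(\epsilon^{-1}/\log(1/\epsilon))$ & $O(\epsilon^{-1})$\\
PieClam, best cone & $\Omega(\epsilon^{-1/5})$ & $O(\epsilon^{-1/3}\log^2(1/\epsilon))$\\
\hline
\end{tabular}
\end{center}

Thus the exponential price is real, in every cone. For the two models used in \cite{YL,ZL} we determine $\log C$ up to one logarithmic factor. Exclusive communities in the pairwise cone turn out to save only a polynomial factor over BigClam. In another cone they lower the exponent from $1$ to at most $1/3$.

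The first two rows also have a combinatorial form, a weak regularity lemma for unions. The number of cliques needed for their union to approximate an arbitrary graph to cut error $\epsilon$ is $\exp(\epsilon^{-1+o(1)})$. For comparison, signed sums of rectangles need $O(\epsilon^{-2})$ terms \cite{FK}, and partitions need $\exp(\Theta(\epsilon^{-2}))$ classes \cite{FK,CF}. We know of no earlier superpolynomial lower bound for unions.

The lower bounds are the difficult part. Since $1-e^{-\lambda}$ saturates, almost all of the intensity may sit on a negligible set of pairs, and estimates that are linear in $\lambda$ say nothing about the decoded graph. We show instead that a decoder with few communities would give an approximation of the Walsh--Hadamard matrix by an entrywise ratio of two low-rank matrices. We rule this out by adapting an argument of Wunderlich \cite{Wun}, from which we remove the dependence on the size of the entries.

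Appendix \ref{app:proofs} contains the proofs, and Appendix \ref{app:related} discusses related work and the origin of the tools.

\section{Community Affiliation Models}

\subsection{Notations}
A graph on the nodes $[N]=\{1,\dots,N\}$ is identified with its adjacency matrix $\mathbf A\in\{0,1\}^{N\times N}$, which is symmetric with zero diagonal. The entries of a matrix $\mathbf X$ are written $x_{n,m}$ or $X(n,m)$. The entrywise product is $\circ$, and $\rank(\mathbf X\circ\mathbf Y)\le\rank\mathbf X\cdot\rank\mathbf Y$. Quotients and scalar functions of matrices are also entrywise. A \emph{rectangle} is a set $\mathcal U\times\mathcal V$ of entries, or its indicator $\one_{\mathcal U}\one_{\mathcal V}^\top$. The cut norm is
\[
\cut{\mathbf X}=\frac1{N^2}\max_{\mathcal U,\mathcal V\subset[N]}\Big|\sum_{n\in\mathcal U}\sum_{m\in\mathcal V}x_{n,m}\Big|.
\]
Logarithms are natural unless a base is shown. All implied constants are absolute.

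\subsection{BigClam, IeClam and PieClam}
Each node has an affiliation feature $\mathbf f_n=(\mathbf t_n,\mathbf s_n)\in\R^{2C}$, with $C$ inclusive and $C$ exclusive coordinates. We call $C$ the number of communities. With $\mathbf L={\rm diag}(1,\dots,1,-1,\dots,-1)$, the \emph{intensity matrix} $\mathbf\Lambda$ and the \emph{decoded graph} $\mathbf P$ are
\[
\lambda_{n,m}=\mathbf f_n^\top\mathbf L\mathbf f_m=\mathbf t_n^\top\mathbf t_m-\mathbf s_n^\top\mathbf s_m,
\qquad p_{n,m}=1-e^{-\lambda_{n,m}}\ \ (n\ne m),\qquad p_{n,n}=0.
\]
Self-loops are not decoded. This convention plays no role in the lower bounds.

Following \cite{ZL}, a set of features is a \emph{cone of non-negativity} if $\mathbf f^\top\mathbf L\mathbf g\ge0$ for any two of its members. The \emph{pairwise cone} $\mathcal T$ is given by $|s^c|\le t^c$ for all $c$. BigClam is the case $\mathbf s=0$, $\mathbf t\ge0$. In $\mathcal T$, the numbers $u_n^c=(t_n^c+s_n^c)/\sqrt2$ and $v_n^c=(t_n^c-s_n^c)/\sqrt2$ are non-negative, and
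\begin{equation}\label{eq:uv}
\lambda_{n,m}=\sum_{c=1}^C\big(u_n^cv_m^c+v_n^cu_m^c\big).
\end{equation}
IeClam and PieClam share this decoder. PieClam also has a prior on the features.

\subsection{The Square Cone}
The matrix $\mathbf L\otimes\mathbf L$ is again diagonal with equally many entries $1$ and $-1$, and
$(\mathbf g\otimes\mathbf g)^\top(\mathbf L\otimes\mathbf L)(\mathbf h\otimes\mathbf h)=(\mathbf g^\top\mathbf L\mathbf h)^2$.
After reordering coordinates, the following is therefore a cone of non-negativity.

\begin{definition}
The \emph{square cone} with $C=2K^2$ communities is $\{\mathbf g\otimes\mathbf g:\mathbf g\in\R^{2K}\}\subset\R^{2C}$.
\end{definition}

By the spectral theorem, the square cone realizes the intensity matrix $\mathbf M\circ\mathbf M$ for every symmetric $\mathbf M$ of rank at most $K$.

\section{Universality in the Cut Distance}

\subsection{Cut Distance and Log Cut Distance}\label{sec:metric}
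The log cut distance of \cite{ZL} between a decoded graph and $\mathbf A$ equals
\[
\inf_{0<\eta\le1}\big(\eta+\cut{\mathbf\Lambda-\log(1/\eta)\mathbf A}\big).
\]
Let $\mathbf A$ be a typical random graph of density $1/2$, fix a small $\eta$, and take the constant intensity $\frac12\log(1/\eta)$. As $N\to\infty$ the log cut distance is at most $\eta+o(1)$, although the decoded graph has density $1-\sqrt\eta$. We therefore use $\cut{\mathbf P-\mathbf A}$, which controls the expected edge count across every cut and the density of every fixed subgraph.

\begin{definition}
$C_{\rm big}(\epsilon)$ is the least $C$ such that every graph $\mathbf A$, of any size, has BigClam features with $C$ communities and $\cut{\mathbf P-\mathbf A}\le\epsilon$. We define $C_{\rm pair}(\epsilon)$ in the same way for the pairwise cone. We define $C_{\rm cone}(\epsilon)$ by allowing any cone of non-negativity, which may depend on the graph.
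\end{definition}

Clearly $C_{\rm cone}\le C_{\rm pair}\le C_{\rm big}$.

\subsection{Universality of BigClam}
BigClam is not universal in the log cut distance \cite{ZL}. In the cut distance it is.

\begin{theorem}\label{thm:big}
For $0<\epsilon\le1/2$, every graph is within cut distance $\epsilon$ of a union of $O(\epsilon^{-8}e^{6/\epsilon})$ cliques. Moreover, $C_{\rm big}(\epsilon)=O(\epsilon^{-8}e^{6/\epsilon})$.
\end{theorem}

In fact BigClam can imitate the pairwise cone graph by graph.

\begin{claim}\label{claim:sim}
Let $\mathbf P$ be decoded from the pairwise cone with $C$ communities, and let $k\in\mathbb N$. Some BigClam graph with at most $k^2C$ communities equals $\mathbf P$ on all but $N^2/k$ entries.
\end{claim}

Both statements are proved in Appendix \ref{app:big}.

\subsection{The Pairwise Cone Needs Exponentially Many Communities}
Our main result shows that the exponent in Theorem \ref{thm:big} is optimal up to a logarithm. The hard graph is explicit. Let $\mathbf A_d^{>}$ be the bipartite graph on two copies of $\{\pm1\}^d$ in which $x$ and $y$ are adjacent when $x^\top y>0$.

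\begin{theorem}\label{thm:pair}
There is $c>0$ such that, for all sufficiently small $\epsilon$,
\[
C_{\rm pair}(\epsilon)\ge\exp\Big(\frac{c}{\epsilon\log(1/\epsilon)}\Big).
\]
This many communities are needed for $\mathbf A_d^>$ with $d=\lfloor(136\epsilon)^{-2}\rfloor$. The same bound holds for the number of cliques and complete bipartite graphs in any union that is within cut distance $\epsilon$ of $\mathbf A_d^>$.
\end{theorem}

The proof is in Appendix \ref{app:pair}, and its idea is described in Section \ref{sec:ratio}.

\subsection{General Cones of Non-negativity}
The choice of cone changes the exponent, but cannot give a polynomial bound.

\begin{theorem}\label{thm:square}
For $0<\epsilon\le1/2$, every graph can be decoded to cut error $\epsilon$ from the square cone with $\exp(O(\epsilon^{-1/3}\log^2(1/\epsilon)))$ communities.
\end{theorem}

\begin{theorem}\label{thm:cone}
There is $c>0$ such that $C_{\rm cone}(\epsilon)\ge\exp(c\,\epsilon^{-1/5})$ for all sufficiently small $\epsilon$.
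\end{theorem}

The proofs are in Appendices \ref{app:square} and \ref{app:cone}.

\begin{remark}
Randomizing the features does not help. The proofs of Theorems \ref{thm:pair} and \ref{thm:cone} each use the error bound through a single inequality that is linear in $\mathbf P$. If the features have any joint distribution and $\cut{\E\mathbf P-\mathbf A}\le\epsilon$, some realization satisfies that inequality, and the same lower bounds follow.
\end{remark}

The exponential cost comes from enforcing validity by a cone. If negative intensities are clipped instead, a standard boosting argument \cite{TTV} gives a polynomial bound (Appendix \ref{app:clip}).

\begin{claim}\label{claim:clip}
With unrestricted features and the decoder $p_{n,m}=1-e^{-\max(\lambda_{n,m},0)}$, every graph can be decoded to cut error $\epsilon$ with at most $2/\epsilon^2$ communities.
\end{claim}

\subsection{Ratios of Low-Rank Matrices}\label{sec:ratio}
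The Walsh--Hadamard matrix is $H_b(\alpha,\beta)=(-1)^{\alpha^\top\beta}$, for $\alpha,\beta\in\{0,1\}^b$. Both lower bounds are reductions to the following theorem, proved in Appendix \ref{app:ratio}. The expectation is over a uniform entry.

\begin{theorem}\label{thm:ratio}
There is $c_0>0$ such that the following holds for all sufficiently large $b$. Let $\mathbf S,\mathbf Q$ be real $2^b\times2^b$ matrices of rank at most $r$, with $\mathbf Q>0$ and $|\mathbf S|\le\mathbf Q$ entrywise. If $\E[H_b\,S/Q]>1/4$, then $r\ge2^{c_0\sqrt b}$.
\end{theorem}

There is no assumption on the size or precision of the entries. We need this freedom because affiliations are unbounded.

To see how Theorem \ref{thm:pair} follows, note that the overlap $v=\alpha^\top\beta$ typically ranges over $O(\sqrt b)$ values. An approximation of $\mathbf A_d^>$, with $d$ proportional to $b$, yields a random low-rank matrix whose entry $(\alpha,\beta)$ is nonzero with a probability that increases in $v$. The longest run of nonzero entries in repeated trials locates $v$ to within a small multiple of $\sqrt b/\log b$. On such a short interval $(-1)^v$ can be interpolated at low rank, and a ratio selects the correct interval.

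\section{Conclusion}
In the cut distance, BigClam and pairwise-cone PieClam are universal with the same budget of $\exp(\epsilon^{-1+o(1)})$ communities. Exclusive communities give a superpolynomial saving in the square cone, but no cone reaches a polynomial budget. Clipping does, at the price of the bilinear non-edge likelihood that makes these models fast to train.

Two gaps remain. One is the logarithmic factor between Theorems \ref{thm:big} and \ref{thm:pair}. The other is the exponent of the best cone, which lies in $[1/5,1/3]$. Our results are worst-case and asymptotic, with very small constants in the lower bounds. They concern the existence of codes, and do not assert that likelihood maximization finds them.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of the Universality of BigClam}\label{app:big}
A \emph{test} is a convex combination $\mathbf\Phi$ of matrices $\pm\one_{\mathcal U}\one_{\mathcal V}^\top$. Its entries lie in $[-1,1]$, and $\cut{\mathbf X}$ is the maximum of $N^{-2}\sum\phi_{n,m}x_{n,m}$ over all tests. Both $\one\one^\top+\one_{\mathcal U}\one_{\mathcal V}^\top$ and $\one\one^\top-\one_{\mathcal U}\one_{\mathcal V}^\top$ are sums of two rectangles. So every test can be written entrywise as
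\begin{equation}\label{eq:test}
\mathbf\Phi=2\,\E\mathbf R-1\qquad\text{for a random rectangle }\mathbf R.
\end{equation}

\begin{lemma}\label{lem:tests}
Let $0<\delta<1$, $k=\lceil4/\delta^4\rceil$ and $N>k$. Let $\mathcal Z\subset[0,1]^{N\times N}$ be closed under transposition. Suppose that for each test $\mathbf\Phi$ there is a random $\mathbf Z\in\mathcal Z$ with
\begin{equation}\label{eq:loss}
\max(\phi_{n,m},0)-\phi_{n,m}\,\E z_{n,m}\le\delta\qquad\text{for all }n,m.
\end{equation}
Then for every graph $\mathbf A$ there are a partition $\mathcal B_1,\dots,\mathcal B_k$ of $[N]$ and matrices $\mathbf Z^{ij}\in\mathcal Z$, $i<j$, with the following property. Every symmetric $\mathbf P\in[0,1]^{N\times N}$ that agrees with $\mathbf Z^{ij}$ on $\mathcal B_i\times\mathcal B_j$ for all $i<j$ satisfies $\cut{\mathbf P-\mathbf A}\le5\delta$.
\end{lemma}

\begin{proof}
We have $\phi_{n,m}a_{n,m}\le\max(\phi_{n,m},0)$. By (\ref{eq:loss}) and the minimax theorem, the closed convex hull of $\mathcal Z$ has a point within cut distance $\delta$ of $\mathbf A$. Hence there is a finitely supported distribution on $\mathcal Z$ whose mean $\bar{\mathbf Z}$ is within $2\delta$ of $\mathbf A$. By transposing with probability $1/2$ we make $\bar{\mathbf Z}$ symmetric.

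Take parts of size at most $2N/k$, and draw the $\mathbf Z^{ij}$ independently from this distribution. Let $\mathbf D$ equal $\mathbf Z^{ij}-\bar{\mathbf Z}$ on $\mathcal B_i\times\mathcal B_j$ for $i<j$, and zero elsewhere. Two applications of Cauchy--Schwarz give
\[
\cut{\mathbf D}^4\le N^{-4}\sum_{n,n',m,m'}d_{n,m}\,d_{n,m'}\,d_{n',m}\,d_{n',m'}.
\]
A term has mean zero unless $n,n'$ share a part or $m,m'$ share a part. So the right side has mean at most $4/k\le\delta^4$. Fix an outcome with $\cut{\mathbf D}\le\delta$. The matrix $\mathbf P-\bar{\mathbf Z}-\mathbf D-\mathbf D^\top$ is supported on the diagonal blocks, so its cut norm is at most $2/k\le\delta$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:big}]
Put $\delta=\epsilon/6$, $k=\lceil4/\delta^4\rceil$ and $M=\lceil e^{1/\delta}\rceil$. If $N\le k$, use one clique for each edge. Otherwise let $\mathcal Z$ consist of the indicators of unions of $M$ rectangles.

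Given a test, intersect a Poisson number, of mean $2/\delta$, of independent copies of the rectangle in (\ref{eq:test}). The result is a rectangle, and it contains an entry of test value $\phi$ with probability $e^{(\phi-1)/\delta}$. Let $\mathbf Z$ be the union of $M$ independent such rectangles. For $\phi\le0$, the left side of (\ref{eq:loss}) is at most $2|\phi|e^{-|\phi|/\delta}\le\delta$. For $\phi>0$ it is at most $\phi\exp(-e^{\phi/\delta})\le\phi e^{-\phi/\delta}\le\delta$.

Apply Lemma \ref{lem:tests}. For each rectangle $\mathcal U\times\mathcal V$ of $\mathbf Z^{ij}$, take the clique on $(\mathcal U\cap\mathcal B_i)\cup(\mathcal V\cap\mathcal B_j)$. There are at most $k^2M$ such cliques. Their union agrees with $\mathbf Z^{ij}$ on each $\mathcal B_i\times\mathcal B_j$, so it is within $5\delta$ of $\mathbf A$.

Finally, turn each clique into a BigClam community whose members have affiliation $\sqrt{\log(1/\delta)}$. The decoded graph differs from the union by at most $\delta$ in each entry.
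\end{proof}

\begin{proof}[Proof of Claim \ref{claim:sim}]
Split the nodes into parts $\mathcal B_1,\dots,\mathcal B_k$ of size at most $\lceil N/k\rceil$. For each $c\in[C]$ and each ordered pair $i\ne j$, create a community with affiliation $u_n^c$ on $\mathcal B_i$, $v_n^c$ on $\mathcal B_j$, and zero elsewhere. Nodes in different parts receive exactly the intensity (\ref{eq:uv}). At most $N(\lceil N/k\rceil-1)\le N^2/k$ ordered pairs of distinct nodes share a part.
\end{proof}

\subsection{Proof of the Bound for the Square Cone}\label{app:square}
We use the following theorem of Alman and Williams \cite{AW15}. For every symmetric Boolean function of $J$ bits and every $0<\gamma<1/2$, there is a random real polynomial of degree $O(\sqrt{J\log(1/\gamma)})$ that equals the function at each fixed input with probability at least $1-\gamma$.

\begin{proof}[Proof of Theorem \ref{thm:square}]
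Put $\delta=\epsilon/5$, $\gamma=\delta/4$, $w=\gamma^{1/3}$ and $k=\lceil4/\delta^4\rceil$. If $N\le k$, use the intensity $\mathbf M\circ\mathbf M$ with $\mathbf M$ a large multiple of $\mathbf A$. Assume $N>k$.

Given a test, replace the expectation in (\ref{eq:test}) by an average of independent samples. Let $\mathbf\Psi$ be the result for $J=\lceil2\gamma^{-2}\log(2/\gamma)\rceil$ samples, and $\mathbf\Psi'$ the result for $J'=\lceil8w^{-2}\log(2/\gamma)\rceil$ samples. The condition $\psi'\ge-w/2$ on an entry is a symmetric function of $J'$ bits. Let $\mathbf G$ be an Alman--Williams polynomial for it, with error $\gamma$, evaluated entrywise. Let $T_D$ be the Chebyshev polynomial of the least degree $D$ with $\frac12(1+w)^D\ge1/\gamma$, and set
\[
\mathbf M=\sqrt\gamma\;\mathbf G\circ T_D(1+\mathbf\Psi/w),\qquad\mathbf Z=1-\exp(-\mathbf M\circ\mathbf M).
\]
The matrix $\mathbf M$ is a polynomial of degree $O(w^{-1}\log(1/\gamma))$ in $J+J'$ rectangles, and each monomial is a rectangle. Its rank is therefore at most some $r=\exp(O(\epsilon^{-1/3}\log^2(1/\epsilon)))$ that does not depend on the test.

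Fix an entry. By Hoeffding's inequality, with probability at least $1-3\gamma$ we have $|\psi-\phi|\le\gamma$, $|\psi'-\phi|<w/2$, and $g=\one[\psi'\ge-w/2]$. On this event the following hold.
\begin{itemize}
\item If $\phi\le-w$, then $g=0$ and $z=0$.
\item If $-w<\phi\le-\gamma$, then $1+\psi/w\in[-1,1]$, so $z\le\gamma$.
\item If $\phi\ge2\gamma$, then $g=1$ and $T_D(1+\psi/w)\ge T_D(1+w^2)\ge\frac12(1+w)^D\ge1/\gamma$, so $z\ge1-e^{-1/\gamma}\ge1-\gamma$.
\end{itemize}
In the remaining case $|\phi|\le2\gamma$. Hence (\ref{eq:loss}) holds with $4\gamma=\delta$, for the family $\mathcal Z=\{1-\exp(-\mathbf M\circ\mathbf M):\rank\mathbf M\le r\}$.

Lemma \ref{lem:tests} provides matrices $\mathbf M^{ij}$ of rank at most $r$. Assemble their blocks $\mathcal B_i\times\mathcal B_j$ into a symmetric matrix with zero diagonal blocks. This matrix has rank at most $K=k^2r$, so the square cone with $2K^2$ communities realizes its entrywise square. The cut error is at most $5\delta=\epsilon$.
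\end{proof}

\subsection{Proof of the Bound for the Clipped Decoder}\label{app:clip}
\begin{proof}[Proof of Claim \ref{claim:clip}]
Let $\sigma(z)=1-e^{-\max(z,0)}$, $\ell_0(z)=\int_{-\infty}^z\sigma$ and $\ell_1(z)=\int_z^\infty(1-\sigma)$. Then $\ell_a\ge0$, and $\ell_a'=\sigma-a$ is $1$-Lipschitz. The potential $N^{-2}\sum_{n\ne m}\ell_{a_{n,m}}(\lambda_{n,m})$ is at most $1$ at $\mathbf\Lambda=0$. Suppose the error on $\mathcal U\times\mathcal V$ exceeds $\epsilon$. Add $\pm\frac\epsilon2(\one_{\mathcal U}\one_{\mathcal V}^\top+\one_{\mathcal V}\one_{\mathcal U}^\top)$ to $\mathbf\Lambda$, with sign opposite to that of the sum of $\mathbf P-\mathbf A$ over $\mathcal U\times\mathcal V$. This takes one inclusive and one exclusive coordinate, and lowers the potential by at least $\epsilon^2-\epsilon^2/2$. So the process stops within $2/\epsilon^2$ steps.
\end{proof}

\subsection{Proof of the Lower Bound for Ratios}\label{app:ratio}
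This subsection follows the scheme of Wunderlich \cite[Sections 4--6]{Wun}. The networks in Lemma \ref{lem:cost}, the cap on multiplicities, its inclusion--exclusion expansion and the averaging over translates are taken from that paper. There, denominators are cleared modulo a power of two, which requires integer entries of bounded size. We replace this step by an exact identity (Step 1) and a padding argument.

A \emph{placed tensor} is a complex tensor with finitely many finite-dimensional legs, each attached to a point of the Euclidean plane. A \emph{wire} with $q$ labels is the tensor $\sum_{i\le q}e_i\otimes e_i$, with its legs at two points. The only deep external input is the next theorem. It is derived in \cite{Wun} from work of OpenAI \cite{OAI}. We use it as stated in \cite[Section 3, rules 1--3, and Lemma 3.1 with $G=0$]{Wun}.

\begin{theorem}[\cite{OAI,Wun}]\label{thm:geo}
There is a function $\mathcal P$ from placed tensors to $\R\cup\{-\infty\}$, equal to $-\infty$ at zero, with the following properties.
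\begin{enumerate}
\item[(G1)] A wire with $q$ labels and length $a$ has value $a\log_2q$. Also $\mathcal P(T\otimes T')\le\mathcal P(T)+\mathcal P(T')$.
\item[(G2)] Applying a linear map to the legs at one point, such as a contraction of two of them, does not increase $\mathcal P$. One-dimensional legs and nonzero scalar factors do not affect $\mathcal P$.
\item[(G3)] If $T_1,\dots,T_q$ have the same legs, at points whose convex hull has semiperimeter $\Delta$, then $\mathcal P(\sum_iT_i)\le\max_i\mathcal P(T_i)+\Delta\log_2q$.
\item[(G4)] Let $\mathbf Y_\ell$ be the operator $|x,y\rangle\mapsto|y,x\rangle$, where $x,y\in\{0,1\}^\ell$. Place its two inputs at the upper corners, and its two outputs at the corresponding lower corners, of a box of height $3$ and width $0<w\le1$. If $\mathbf X$ has the same legs, has entries in $2^{-6\ell}\mathbb Z$, and $\|\mathbf X-\mathbf Y_\ell\|_F\le\|\mathbf Y_\ell\|_F/64$, then $\mathcal P(\mathbf X)\ge2\ell\sqrt{9+w^2}-32$.
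\end{enumerate}
\end{theorem}

The conclusion of (G4) extends to every \emph{rational} $\mathbf X$ with $\|\mathbf X-\mathbf Y_\ell\|_F<\|\mathbf Y_\ell\|_F/64$. Indeed, after multiplication by a scalar close to $1$ we may assume that all denominators are powers of two. For large $\ell'$, (G4) then applies to $\mathbf X\otimes\mathbf Y_{\ell'}$, which approximates $\mathbf Y_{\ell+\ell'}$ with the same relative error. Since $\mathbf Y_{\ell'}$ is a pair of diagonal wires, (G1) gives $\mathcal P(\mathbf X\otimes\mathbf Y_{\ell'})\le\mathcal P(\mathbf X)+2\ell'\sqrt{9+w^2}$. The extension follows.

Cut the box into three cells of height $1$. For a $2^\ell\times2^\ell$ matrix $\mathbf M$, let $\mathcal D(\mathbf M)$ be the operator $|x,y\rangle\mapsto M(x,y)|x,y\rangle$. Place it on a cell, with inputs at the top, outputs at the bottom, $x$ on the left and $y$ on the right. Let $\cost(\mathbf M)$ be the maximum of $\mathcal P(\mathcal D(\mathbf M))-2\ell$ over the three cells. By (G2), the cost is unchanged by permuting rows or columns, or scaling them by nonzero numbers. By (G3),
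\begin{equation}\label{eq:sum}
\cost(\mathbf M_1+\dots+\mathbf M_q)\le\max_i\cost(\mathbf M_i)+2\log_2q.
\end{equation}

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item[(a)] If $G(x,y)$ depends on only $j$ bits of $x$ and $j$ bits of $y$, and $\rank\mathbf V\le R$, then $\cost(\mathbf G\circ\mathbf V)\le jw^2+w\log_2R$.
\item[(b)] If at most a fraction $2^{-u}$ of the entries of $\mathbf M$ are nonzero, then $\cost(\mathbf M)\le2\ell w^2-u/2$.
\item[(c)] If $\mathbf M$ is rational and within $1/200$ of $\mathbf H_\ell$ in every entry, then $\cost(\mathbf M)\ge\ell w^2/10-11$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (G1) and (G2), a tensor built from wires and arbitrary tensors at their junctions has value at most the sum of the values of the wires.

(a) Connect each corner to the center by a wire that carries the $j$ relevant bits. The tensor at the center equates inputs with outputs and multiplies by $G$. Send the other bits along the vertical sides. Write $V(x,y)=\sum_{i\le R}u_i(x)v_i(y)$, and let a wire along the top side carry $i$. The upper corners multiply by $u_i(x)$ and $v_i(y)$. The total is $2(\ell-j)+2j\sqrt{1+w^2}+w\log_2R\le2\ell+jw^2+w\log_2R$.

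(b) Put a vertical wire of length $1/2$ in the middle of the cell, with one label for each nonzero entry $(x,y)$. Each end passes $x$ and $y$ to the two nearest corners, and one end multiplies by $M(x,y)$. The total is at most $(2\ell-u)/2+\ell\sqrt{1+4w^2}\le2\ell+2\ell w^2-u/2$.

(c) Define
\[
\mathbf X_1=2^{-\ell}(\mathbf I\otimes\mathbf H_\ell)\mathcal D(\mathbf M)(\mathbf I\otimes\mathbf H_\ell),\qquad
\mathbf X_2=2^{-\ell}(\mathbf H_\ell\otimes\mathbf I)\mathcal D(\mathbf M)(\mathbf H_\ell\otimes\mathbf I).
\]
For $\mathbf M=\mathbf H_\ell$ these map $|x,y\rangle$ to $|x,x\oplus y\rangle$ and $|x\oplus y,y\rangle$, and then $\mathbf X=\mathbf X_1\mathbf X_2\mathbf X_1$ equals $\mathbf Y_\ell$. In general $\mathbf X$ is rational, and
\[
\|\mathbf X-\mathbf Y_\ell\|_F/\|\mathbf Y_\ell\|_F\le\|\mathbf X-\mathbf Y_\ell\|_{\rm op}\le1.005^3-1<1/64.
\]
The Hadamard factors act at single corners, and the product is formed by contracting legs where the cells meet. Hence $6\ell+3\cost(\mathbf M)\ge\mathcal P(\mathbf X)\ge2\ell\sqrt{9+w^2}-32$. Now use $\sqrt{9+w^2}-3\ge w^2/6.2$.
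\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Shrink $\mathbf S$ slightly, and perturb the factors in rank decompositions of $\mathbf S$ and $\mathbf Q$. We may thus assume that both matrices are rational, and still $\mu=\E[H_bS/Q]>1/4$. Let $b\ge200$, $w=\sqrt{200/b}$ and $K=2^{200000}$. It suffices to derive a contradiction from
\begin{equation}\label{eq:small}
w(K+1)\log_2(2r+2)\le1.
\end{equation}
Call the $m=4^b$ positions of $\mathbf H_b$ \emph{letters}. Let $t$ be a multiple of $m$, sufficiently large in terms of $b$, and put $\ell=bt$ and $h=Kt/m$. Then $\ell w^2=200t$. A position of $\mathbf H_\ell=\mathbf H_b^{\otimes t}$ is a word $z=(z_1,\dots,z_t)$ of letters. Let $F(z)=1$ if no letter occurs more than $h$ times in $z$, and $F(z)=0$ otherwise. Define
\[
W(z)=F(z)\prod_{i=1}^t\frac{S(z_i)}{Q(z_i)}\in[-1,1].
\]

\emph{Step 1: removing the denominators.} Write $D(a)=1-Q(a)$, and let $\Pi(\tau)=\prod_a(1-\tau D(a))^h$, the product being over all letters. This polynomial does not depend on $z$, and $\Pi(1)>0$. If $F(z)=1$, then
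\[
\Pi(\tau)\prod_{i=1}^t(1-\tau D(z_i))^{-1}
\]
is a polynomial in $\tau$ of degree at most $mh=Kt$. Its value at $\tau=1$ is therefore the sum of its Taylor coefficients of order at most $Kt$. The coefficient of order $j$ is a fixed polynomial of degree at most $j$ in $D(z_1),\dots,D(z_t)$. So there is a single polynomial $\Gamma$ of degree at most $Kt$ such that
\[
\prod_iQ(z_i)^{-1}=\Gamma(D(z_1),\dots,D(z_t))\qquad\text{whenever }F(z)=1.
\]
Hence $\mathbf W=\mathbf F\circ\mathbf V$, where $V(z)=\Gamma(D(z_1),\dots,D(z_t))\prod_iS(z_i)$. The polynomial $\Gamma$ has at most $2^{(K+1)t}$ monomials, so $\rank\mathbf V\le(2r+2)^{(K+1)t}$.

\emph{Step 2: expanding the cap.} For $J\subset[t]$, let $F_J$ indicate that no letter occurs more than $h$ times among $(z_i)_{i\in J}$. Put $G_I=\sum_{J\subset I}(-1)^{|I\setminus J|}F_J$. Then $F=\sum_IG_I$, $G_\emptyset=1$ and $|G_I|\le2^{|I|}$, and $G_I$ depends only on $(z_i)_{i\in I}$.

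Suppose that for some $i\in I$ the letter $z_i$ occurs at most $h$ times within $I$. Then $F_{J\cup\{i\}}=F_J$ for all $J\subset I$, so $G_I=0$. Consequently, if $|I|=j>0$ and $G_I\ne0$, then $j>h$ and fewer than $j/h$ distinct letters occur within $I$. A union bound over sets of letters gives, for a uniform word,
\begin{equation}\label{eq:cap}
\sum_{|I|=j}\Pr[G_I\ne0]\le\binom tj2^m\Big(\frac j{Kt}\Big)^j\le2^m(e/K)^j.
\end{equation}
The letters outside $I$ are independent of those inside. Therefore, for large $t$,
\[
\mu_t:=\E[H_\ell W]\ge\mu^t\Big(1-2^m\sum_{j>h}\Big(\frac{2e}{K\mu}\Big)^j\Big)\ge\tfrac12\,4^{-t}.
\]

\emph{Step 3: the cost of $\mathbf W$.} Write $\mathbf W=\sum_{|I|\le t/200}\mathbf G_I\circ\mathbf V+\mathbf W'$. By Lemma \ref{lem:cost}(a) and (\ref{eq:small}), each term of the sum costs at most $2t$. By (\ref{eq:cap}), the fraction of nonzero entries of $\mathbf W'$ is at most $2^{m+1}(e/K)^{t/200}\le2^{-800t}$. Lemma \ref{lem:cost}(b) then gives $\cost(\mathbf W')\le0$. There are at most $2^t$ terms in all, so $\cost(\mathbf W)\le4t$ by (\ref{eq:sum}).

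\emph{Step 4: averaging.} For uniform $x',y'\in\{0,1\}^\ell$, consider the matrix with entries
\[
\mu_t^{-1}H_\ell(x,y)\,H_\ell(x\oplus x',y\oplus y')\,W(x\oplus x',y\oplus y').
\]
It arises from $\mathbf W$ by permuting and scaling rows and columns. Its mean is $\mathbf H_\ell$, and its entries have absolute value at most $2\cdot4^t$. Let $\mathbf M$ be the average of $2^{5t}$ independent copies. By Hoeffding's inequality, a given entry deviates from its mean by more than $1/200$ with probability $\exp(-\Omega(2^t))$. There are $4^{bt}$ entries, so for large $t$ some outcome satisfies the hypothesis of Lemma \ref{lem:cost}(c). Together with (\ref{eq:sum}) this gives $20t-11\le\cost(\mathbf M)\le14t$, a contradiction.
\end{proof}

\subsection{Proof That the Pairwise Cone Needs Exponentially Many Communities}\label{app:pair}
In this subsection and the next, the graph is bipartite on two copies of $\{\pm1\}^d$. We write $a(x,y)$, $p(x,y)$ and $\lambda(x,y)$ for the entries between the two sides, and $\chi=x^\top y$. If $\cut{\mathbf P-\mathbf A}\le\epsilon$, then for uniform $x,y$ and all $\pm1$-valued functions $f,g$,
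\begin{equation}\label{eq:signs}
|\E[p-a]|\le4\epsilon,\qquad|\E[(p-a)f(x)g(y)]|\le16\epsilon.
\end{equation}

We encode the rows and columns of $\mathbf H_b$ as follows. For $\alpha,\beta\in\{0,1\}^b$, let $\hat\alpha,\hat\beta\in\{\pm1\}^{3b}$ consist of the triples $((-1)^{\alpha_i},-(-1)^{\alpha_i},1)$ and $((-1)^{\beta_i},1,-(-1)^{\beta_i})$, respectively. With $v=\alpha^\top\beta$,
\begin{equation}\label{eq:gadget}
\hat\alpha^\top\hat\beta=4v-b.
\end{equation}
For uniform $\alpha,\beta$, the overlap $v$ has mean $b/4$ and variance $3b/16$.

\begin{lemma}\label{lem:support}
Let $d$ be sufficiently large. Let $\mathbf X$ be a non-negative matrix of rank at most $m$, indexed by $\{\pm1\}^d\times\{\pm1\}^d$, with $\E[\one_{X>0}\,\chi]\ge\sqrt d/8$. Then $\log m=\Omega(\sqrt d/\log d)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a coin whose bias increases with the correlation.} For $|\rho|\le1$ let
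\[
G(\rho)=\E\Big[\one_{X>0}\prod_{i=1}^d(1+\rho x_iy_i)\Big].
\]
This is the probability that $X(x,y)>0$ when the pairs $(x_i,y_i)$ are independent, with uniform marginals and correlation $\rho$. The coefficient of $\rho$ in $G$ is at least $\sqrt d/8$. By Cauchy--Schwarz, the coefficient of $\rho^k$ has absolute value at most $\binom dk^{1/2}\le d^{k/2}/\sqrt{k!}$. Since $k/\sqrt{k!}\le\sqrt2$,
\begin{equation}\label{eq:slope}
G'(\rho)\ge\sqrt d\Big(\frac18-\sqrt2\sum_{k\ge2}32^{1-k}\Big)\ge\frac{\sqrt d}{16}\qquad\text{for }|\rho|\le\frac1{32\sqrt d}.
\end{equation}

Put $b=7000d$ and $\rho(v)=(4v-b)/(3b)$. Call $v$ \emph{typical} if $|\rho(v)|\le1/(32\sqrt d)$. The variance of $\rho(v)$ is $1/(3b)$, so $v$ is typical with probability at least $0.95$.

Choose independent uniform indices $k_1,\dots,k_d\in[3b]$ and signs $\sigma_1,\dots,\sigma_d$. Set $x_i(\alpha)=\sigma_i\hat\alpha_{k_i}$ and $y_i(\beta)=\sigma_i\hat\beta_{k_i}$. By (\ref{eq:gadget}), for fixed $\alpha,\beta$ the number $X(x(\alpha),y(\beta))$ is positive with probability $G(\rho(v))$. A \emph{trial} is a random matrix, indexed by $(\alpha,\beta)$, that equals $X(x(\alpha),y(\beta))$, the zero matrix or the all-ones matrix, each with probability $1/3$. A trial is non-negative, has rank at most $m$, and is positive at $(\alpha,\beta)$ with probability
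\[
\gamma(v)=\tfrac13\big(1+G(\rho(v))\big)\in[\tfrac13,\tfrac23].
\]

\emph{Step 2: locating $v$ by the longest run.} Let $J$ be a positive integer, to be chosen later. Take independent trials $\mathbf X^{i,j}$ for $i\le2^J$ and $j\le2J$, and define
\[
\mathbf N_k=\sum_{i=1}^{2^J}\mathbf X^{i,1}\circ\dots\circ\mathbf X^{i,k},\qquad0\le k\le2J.
\]
Here $\mathbf N_0$ is the constant $2^J$. Let $k^*=k^*(\alpha,\beta)$ be the largest $k$ with $N_k(\alpha,\beta)>0$. Put $\kappa(v)=J/\log_2(1/\gamma(v))\le2J$, so that $2^J\gamma^k=\gamma^{k-\kappa}$. For $0\le k\le2J$,
\[
\Pr[k^*\ge k]\le\gamma^{k-\kappa},\qquad\Pr[k^*<k]\le\exp(-\gamma^{k-\kappa}).
\]
Hence $|k^*-\kappa(v)|>10$ has probability at most $(2/3)^{10}+\exp(-(3/2)^9)<0.05$. Fix the trials so that, for at least $90\%$ of the pairs $(\alpha,\beta)$, the overlap $v$ belongs to $\mathcal I_{k^*}$, where
\[
\mathcal I_k=\{v\text{ typical}:|\kappa(v)-k|\le10\}.
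\]
As a function of $\gamma$, the derivative of $\kappa$ is $J\log2/(\gamma\log^2\gamma)\ge J$. With (\ref{eq:slope}), typical $v,v'$ therefore satisfy $|\kappa(v)-\kappa(v')|\ge J\sqrt d\,|v-v'|/(36b)$. So each $\mathcal I_k$ is a set of integers of diameter at most
\[
D=\frac{720\,b}{J\sqrt d}=O(\sqrt b/J).
\]

\emph{Step 3: interpolating and selecting.} Let $q_k$ be a polynomial of degree at most $D$ that equals $(-1)^v$ on $\mathcal I_k$. The matrix $q_k(\alpha^\top\beta)$ has rank at most $(b+1)^D$. For $\theta>0$, the matrices
\[
S_\theta=\sum_{k=0}^{2J}\theta^kN_k\,q_k(v),\qquad Q_\theta=\sum_{k=0}^{2J}\theta^kN_k>0
\]
have rank at most $r=(2J+1)2^Jm^{2J}(b+1)^D$. As $\theta\to\infty$, the ratio $S_\theta/Q_\theta$ tends to $q_{k^*}(v)$, which equals $H_b$ on at least $90\%$ of the entries.

The ratio $2S_\theta Q_\theta/(S_\theta^2+Q_\theta^2)$ lies in $[-1,1]$ and tends to $H_b$ on the same entries. For large $\theta$ its correlation with $\mathbf H_b$ exceeds $1/4$, so Theorem \ref{thm:ratio} gives $2r^2\ge2^{c_0\sqrt b}$. Choose $J=\Theta(\log b)$ so large that $D\log_2(b+1)\le c_0\sqrt b/4$. Then $2J\log_2m\ge c_0\sqrt b/4-O(\log b)$, which proves the lemma.
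\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
Suppose that $\cut{\mathbf P-\mathbf A_d^>}\le\epsilon$, where $\epsilon\le1/(136\sqrt d)$ by the choice of $d$. Since $\E\chi^2=d$ and $\E\chi^4\le3d^2$, H\"older's inequality gives $\E[a\chi]=\frac12\E|\chi|\ge\sqrt d/4$. By (\ref{eq:signs}),
\begin{equation}\label{eq:corr}
\E[p\chi]\ge\sqrt d/4-16\epsilon d.
\end{equation}

By (\ref{eq:uv}) we can write $\lambda(x,y)=\sum_{c\le2C}u_c(x)v_c(y)$ with non-negative factors. Let $\xi_c$ be independent exponential variables of mean one, and let $\mathcal E_c=\{(x,y):u_c(x)v_c(y)>\xi_c\}$. A pair lies in $\bigcup_c\mathcal E_c$ with probability exactly $p(x,y)$. Fix the $\xi_c$ so that (\ref{eq:corr}) holds with the indicator of this union in place of $p$.

Let $k=\lceil2C/\epsilon\rceil$. For each $c$, sort the rows by $u_c$ and split them into $k$ consecutive groups of size at most $\lceil2^d/k\rceil$. For each group, take the largest rectangle in $\mathcal E_c$ with that group as its row set. Each column meets $\mathcal E_c$ in a final segment of the rows, so these $k$ rectangles miss at most $2^d/k$ of its entries. Let $\mathbf X$ be the sum of all $2Ck$ rectangles. Its support differs from $\bigcup_c\mathcal E_c$ on at most an $\epsilon$ fraction of the pairs. Since $|\chi|\le d$,
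\[
\E[\one_{X>0}\,\chi]\ge\sqrt d/4-17\epsilon d\ge\sqrt d/8.
\]
The rank of $\mathbf X$ is at most $2Ck\le6C^2/\epsilon$. Lemma \ref{lem:support} gives $\log(6C^2/\epsilon)=\Omega(\sqrt d/\log d)$, which is the stated bound.

A union of $C$ cliques and complete bipartite graphs meets the block between the two sides in a union of at most $2C$ rectangles. If it is $\epsilon$-close to $\mathbf A_d^>$, its indicator satisfies (\ref{eq:corr}), and Lemma \ref{lem:support} applies to the sum of those rectangles.
\end{proof}

\subsection{Proof of the Lower Bound for Every Cone}\label{app:cone}
\begin{proof}[Proof of Theorem \ref{thm:cone}]
Let $d=4b$, and take the bipartite graph with $a(x,y)=\one[\chi=0]$. By Stirling's formula there is $c_1>0$ such that $\Pr[\chi=4k]\ge c_1/\sqrt d$ for all integers $|k|\le4\sqrt b$ and all large $b$. Choose the largest $b$ with $12\epsilon d^{5/2}/c_1\le1/20$. Then $b=\Theta(\epsilon^{-2/5})$.

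Suppose that $\mathbf\Lambda\ge0$ and $\cut{\mathbf P-\mathbf A}\le\epsilon$. Since $\chi$ is even and $0\le p\le1$, we have $|p-a|\le(a-p)(1-\chi^2/2)$ pointwise. The function $\chi^2$ is a sum of $d^2$ products $f(x)g(y)$ of signs, so (\ref{eq:signs}) gives
\[
\E|p-a|\le\E[(a-p)(1-\chi^2/2)]\le12\epsilon d^2.
\]
Writing $g(k)=\E[p\mid\chi=4k]$, we obtain
\begin{equation}\label{eq:spike}
(1-g(0))+\sum_{0<|k|\le4\sqrt b}g(k)\le1/20.
\end{equation}

Call an integer \emph{central} if it is within $2\sqrt b$ of $b/4$. For a central $j$, append to $\hat\alpha$ and $\hat\beta$ two fixed strings in $\{\pm1\}^b$ that differ in $2j$ places. By (\ref{eq:gadget}), the resulting vectors have inner product $4(v-j)$. Apply the same random permutation and random sign changes to the coordinates of both. This gives a pair $(x^j(\alpha),y^j(\beta))$ that is uniform among the pairs with $\chi=4(v-j)$. Define
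\[
X(\alpha,\beta)=\sum_{j\text{ odd and central}}\lambda\big(x^j(\alpha),y^j(\beta)\big).
\]
The matrix $\mathbf X$ is non-negative and has rank at most $2Cb$.

Fix $\alpha,\beta$ with $v$ central. If $v$ is even, (\ref{eq:spike}) gives $\E[1-e^{-X}]\le\sum_jg(v-j)\le1/20$. If $v$ is odd, the term $j=v$ gives $\E e^{-X}\le1-g(0)\le1/20$. The ratio $R=(1-X)/(1+X)$ lies in $[-1,1]$ and satisfies $2e^{-X}-1\le R\le e^{-X}$. So $\E R\ge0.9$ in the first case, and $\E R\le0.05$ in the second.

For uniform $\alpha,\beta$, the overlap is even with probability at least $1/2$, and fails to be central with probability at most $3/64$. Hence some outcome of the random choices has
\[
\E[H_bR]\ge0.45-0.025-2\cdot\tfrac3{64}>\tfrac14.
\]
Theorem \ref{thm:ratio} gives $2Cb+1\ge2^{c_0\sqrt b}$, and $\sqrt b=\Theta(\epsilon^{-1/5})$.
\end{proof}

\section{Extended Related Work}\label{app:related}

\subsection{Community Affiliation Models}
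BigClam is due to Yang and Leskovec \cite{YL}. The Lorentz decoder, cones of non-negativity and the notion of a universal graph autoencoder are those of Zilberg and Levie \cite{ZL}. They also note that BigClam without self-loops represents a complete bipartite graph with one community per edge. Claim \ref{claim:sim} applies that idea to blocks of nodes. Exact covers of graphs by cliques go back to Erd\H os, Goodman and P\'osa \cite{EGP}.

\subsection{Weak Regularity}
The weak regularity lemma of Frieze and Kannan \cite{FK} approximates any graph by a block model with $\exp(O(\epsilon^{-2}))$ classes. This implies $C_{\rm pair}(\epsilon)\le\exp(O(\epsilon^{-2}))$, and it is the route taken in \cite{ZL} for intensities. Conlon and Fox \cite{CF} showed that partitions cannot do better. Trevisan, Tulsiani and Vadhan \cite{TTV} obtain bounded approximations by truncating a short linear combination, and Claim \ref{claim:clip} is an instance of their method. Lee \cite{Lee} approximates densities by non-negative combinations of Riesz products whose degree is proportional to $1/\epsilon$. This is the closest precedent we know for the exponent in Theorem \ref{thm:big}. Our random unions also resemble the set-size protocol of Goldwasser and Sipser \cite{GS}.

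\subsection{Communication Complexity and Rigidity}
The graph $\mathbf A_d^>$ underlies the Gap-Hamming problem, whose randomized communication complexity was determined by Chakrabarti and Regev \cite{CR}. Randomized protocols produce disjoint rectangles. Random unions of overlapping rectangles correspond to Arthur--Merlin protocols, for which strong explicit lower bounds were long unavailable \cite{GPW}.

This changed in 2026, when the rigidity of the Walsh--Hadamard matrix was derived from OpenAI's work; see \cite{Rig}, and the account in \cite{Wun} of the results of Cao, Qi and Wang and of Kominers and Thaler. The latter include an $\Omega(\sqrt b)$ Arthur--Merlin lower bound for inner product. Wunderlich \cite{Wun} proved that an integer matrix without zero entries, of rank $r$ and with entries bounded by $U$, has the sign of $\mathbf H_b$ on two thirds of the entries only if $\log(2+r)\log(2+U)=\Omega(\sqrt b)$. Theorem \ref{thm:ratio} has no dependence on $U$, but it concerns bounded ratios rather than signs. Estimating a count and then interpolating near the estimate is an idea of Alman and Williams \cite{AW15}. Lemma \ref{lem:support} uses it as a reduction, with the decoder supplying the estimate. The signed translates in Appendix \ref{app:ratio} go back to \cite{AW17}.

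\begin{thebibliography}{99}
\bibitem{AW15} J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. FOCS, 2015.
\bibitem{AW17} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.
\bibitem{CR} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{CF} D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. \emph{Geom. Funct. Anal.} 22, 2012.
\bibitem{EGP} P. Erd\H os, A. W. Goodman and L. P\'osa. The representation of a graph by set intersections. \emph{Canad. J. Math.} 18, 1966.
\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19, 1999.
\bibitem{GS} S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. STOC, 1986.
\bibitem{GPW} M. G\"o\"os, T. Pitassi and T. Watson. Zero-information protocols and unambiguity in Arthur--Merlin communication. \emph{Algorithmica} 76, 2016.
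\bibitem{Lee} J. R. Lee. Covering the large spectrum and generalized Riesz products. arXiv:1508.07109.
\bibitem{OAI} OpenAI. Preprint, 2026, cited as [Ope26a] in \cite{Wun}; Part IV and Theorems 5.8 and 8.1.
\bibitem{Rig} Separating $\mathsf{PH}^{\rm cc}$ from $\mathsf{PSPACE}^{\rm cc}$ via Walsh--Hadamard rigidity. arXiv:2612.21418, 2026.
\bibitem{TTV} L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
\bibitem{Wun} H. Wunderlich. Inner product is hard for randomized PP protocols. arXiv:2612.35214, 2026.
\bibitem{YL} J. Yang and J. Leskovec. Overlapping community detection at scale: a nonnegative matrix factorization approach. WSDM, 2013.
\bibitem{ZL} D. Zilberg and R. Levie. PieClam: a universal graph autoencoder based on overlapping inclusive and exclusive communities. arXiv:2409.11618, 2024.
\end{thebibliography}

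\end{document}
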